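# The Sharp Best-Window Rate of Weak Convergence for an Extragradient Algorithm with Bounded Variable Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Sun proved that an extragradient algorithm converges weakly to a common solution of variational inequality, fixed point and equilibrium problems. We determine how soon a coordinate of its iterates must become nearly constant on some window of steps $[j,2j]$. Suppose that the parameters vary in fixed compact ranges, which are nondegenerate for the step sizes, that the error weights have a bounded sum, and that the initial point and the error vectors lie within distance $R$ of a solution. Then the least oscillation over the first $n$ windows is, in the worst case, $(2+o(1))R/\sqrt{\log^* n}$. If $2R/\sqrt{K+1}<\varepsilon<2R/\sqrt K$, the worst-case wait after step $n$ for a window of oscillation at most $\varepsilon$ is a tower of $K$ exponentials with $\Theta(n)$ on top. The lower bounds use linear data and no errors. For constant parameters, the least oscillation is $O(R/\sqrt{\log\log n})$.

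*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H05, 47H09.

*Keywords.* extragradient algorithm; equilibrium problem; weak convergence; metastability; lower bound.

## 1. Introduction

Many algorithms for common solutions combine Korpelevich's extragradient step [16] with resolvents and Mann averaging. Nadezhkina and Takahashi [17] treated a variational inequality together with a nonexpansive mapping. Guo and Sun [10] allowed a strict pseudocontraction, finitely many generalized mixed equilibrium problems, variable parameters and summable errors. These theorems give weak convergence, and norm convergence can fail in much simpler situations [3, 9, 11]. So each coordinate $\langle x_n,w\rangle$ eventually settles. The proofs use weak compactness and Opial's argument [19], and they do not say how long this takes.

A slow plane rotation shows that no prescribed window of steps is quiet for all problems. One can still ask when the first quiet window must occur. This is metastability in the sense of Tao [20], and it is the analogue of a best-iterate rate. Put
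$$\omega_n(w)=\max_{n\le i,j\le 2n}|\langle x_i-x_j,w\rangle|,\qquad \|w\|=1 .$$

For linear ergodic averages, such questions are answered by square function inequalities [1, 12]. For Fejér monotone sequences, Kohlenbach, Leuştean and Nicolae [14] obtained rates of metastability under compactness assumptions. Continuous-time and stochastic versions are given in [8, 18]. Without compactness, Kohlenbach [13] gave a rate of weak metastability in Baillon's ergodic theorem. It is observed in [14] that bounds extracted in this way for weak convergence are extremely complex.

We find the true size of the bound for the algorithm of [10]. We fix ranges for its parameters, including an upper bound for the resolvent parameters, which cannot be omitted (Remark 3.6). Let $R$ bound the distances of the initial point and the error vectors from a solution. We prove that
$$\sup\ \min_{j\le n}\omega_j(w)=\frac{(2+o(1))R}{\sqrt{\log^*n}},$$
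where the supremum is over all problems, admissible parameters and unit vectors $w$. Here $\log^*$ is the inverse of the tower function. The constant $2$ does not depend on the parameter ranges or on the number of problems.

We also find the exact height of the tower in the waiting time, except at the threshold accuracies $2R/\sqrt K$. In particular, no bound with a fixed number of exponentials holds for all accuracies. The exponent $1/2$ is critical even for a single run. The slow rate occurs with linear data and convergent parameters, whereas constant parameters give $O(R/\sqrt{\log\log n})$ for all data. Thus the usual freedom to vary the parameters changes the order of the rate. We know of no earlier matching bounds of this kind.

The upper bound refines Opial's argument: oscillations in well separated periods of time must occur in almost orthogonal directions. The lower bound borrows from Hundal [11] and Kopecká and Müller [15] the idea of carrying a vector along an orthonormal sequence with little loss of norm. In our construction three problems cancel one another to first order, and small changes of the step sizes steer the vector back to the same coordinate exponentially many times.

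Section 2 describes the algorithm and proves the lemmas. Section 3 contains the main theorems and a corollary for equilibrium problems alone.

## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. Let $A:C\to H$ be monotone and $L$-Lipschitz, and put
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
Let $T:C\to C$ have fixed point set $F(T)$ and be $\kappa$-strictly pseudocontractive, that is,
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2 .$$
We use the standard conditions on a bifunction $F:C\times C\to\mathbb R$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For $1\le m\le N$, let $F_m$ satisfy (A1)–(A4), let $B_m:C\to H$ be continuous and monotone, and let $\varphi_m:C\to\mathbb R$ be convex and lower semicontinuous. Then
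$$G_m(x,y)=F_m(x,y)+\langle B_mx,y-x\rangle+\varphi_m(y)-\varphi_m(x)$$
also satisfies (A1)–(A4). The $m$-th generalized mixed equilibrium problem has the solution set $EP(G_m)=\{x\in C:G_m(x,\cdot)\ge0\}$. We assume that
$$\mathcal F=\bigcap_{m=1}^NEP(G_m)\cap VI(C,A)\cap F(T)\ne\emptyset .$$

**Lemma 2.1** [4, 6]. *For $r>0$ and $x\in H$, there is a unique $z=J^m_rx\in C$ such that $G_m(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $J_r^m$ is firmly nonexpansive, and its fixed point set is $EP(G_m)$.*

If $z=J_s^mx$, the definition gives $z=J_r^m(z+\frac rs(x-z))$. Hence $\|J_r^mx-z\|\le|1-r/s|\,\|x-z\|$, and
$$\|x-J_r^mx\|\le(2+r/s)\|x-J_s^mx\|.\tag{2.1}$$

**Lemma 2.2** [5]. *For $\kappa\le\beta<1$, the mapping $\beta I+(1-\beta)T$ is nonexpansive and has fixed point set $F(T)$.*

The algorithm of [10] starts from $x_1\in H$ and uses error vectors $e_n\in C$. With $T_n=\beta_nI+(1-\beta_n)T$, it reads
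$$\begin{cases}
z_{n,m}=J^m_{r_{n,m}}x_n,\qquad v_n=\sum_{m=1}^N\delta_{n,m}z_{n,m},\\
y_n=P_C(v_n-\lambda_nAv_n),\qquad u_n=P_C(v_n-\lambda_nAy_n),\\
x_{n+1}=\alpha_nx_n+\alpha_n'T_nu_n+\alpha_n''e_n .
\end{cases}\tag{2.2}$$
Throughout the paper we fix $N\ge1$, $L>0$, $\Lambda\ge0$ and numbers
$$0<\alpha_-\le\alpha_+<1,\quad 0\le\kappa\le\beta_+<1,\quad 0<\delta_-\le\tfrac1N,\quad 0<\lambda_-<\lambda_+<\tfrac1L,\quad 0<r_-<r_+ .$$
The letter $c$ denotes positive constants which depend only on these numbers and may change from line to line. The parameters are subject to the following restrictions:

1. $\alpha_n+\alpha_n'+\alpha_n''=1$, $\alpha_-\le\alpha_n\le\alpha_+$, $\alpha_n',\alpha_n''\ge0$ and $\sum_n\alpha_n''\le\Lambda$;
2. $\kappa\le\beta_n\le\beta_+$;
3. $\sum_m\delta_{n,m}=1$ and $\delta_{n,m}\ge\delta_-$;
4. $\lambda_-\le\lambda_n\le\lambda_+$ and $r_-\le r_{n,m}\le r_+$.

A *run of radius $R$* is a sequence (2.2), for any space and data as above, such that some $p\in\mathcal F$ satisfies $\|x_1-p\|\le R$ and $\sup_n\|e_n-p\|\le R$.

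A run is *linear* if $C=H$, $F_m=\varphi_m=0$, the mappings $A,B_m,T$ are bounded and linear, and $\alpha_n''=0$, $e_n=0$. It has *constant parameters* if $\alpha_n,\beta_n,\delta_{n,m},\lambda_n,r_{n,m}$ do not depend on $n$. Allowing $\alpha_n''=0$ creates no new trajectories, because an error-free step is also obtained with $\alpha''_n>0$ and $e_n=T_nu_n$.

The substitution $x\mapsto(x-p)/R$ turns a run into a run with the same parameters. **In all proofs we therefore take $p=0$ and $R=1$.** For linear runs, $0\in\mathcal F$ and only a dilation is needed.

For $v\in C$, write $E_\lambda v=P_C(v-\lambda AP_C(v-\lambda Av))$. Put
$$Q_n=\sum_m\delta_{n,m}J^m_{r_{n,m}},\qquad S_n=\alpha_nI+(1-\alpha_n)T_nE_{\lambda_n}Q_n .$$
Then $x_{n+1}=S_nx_n+\alpha_n''(e_n-T_nu_n)$. The next lemma is the usual extragradient estimate [16, 17], applied to approximate solutions.

**Lemma 2.3.** *Let $v,z\in C$, $0<\lambda<1/L$, $y=P_C(v-\lambda Av)$ and $u=E_\lambda v$. Then $\|u-y\|\le\|v-y\|$ and*
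$$\|u-z\|^2\le\|v-z\|^2-(1-\lambda^2L^2)\|v-y\|^2+2\lambda\langle Ay,z-y\rangle.\tag{2.3}$$
*If $g\in H$ satisfies $\langle Az-g,x-z\rangle\ge0$ for all $x\in C$, then*
$$\|u-z\|\le\|v-z\|+\lambda(1-\lambda^2L^2)^{-1/2}\|g\|.\tag{2.4}$$

*Proof.* The first assertion holds because $P_C$ is nonexpansive. The projection inequality for $u$ gives
$$\begin{aligned}\|u-z\|^2&\le\|v-z\|^2-\|v-u\|^2+2\lambda\langle Ay,z-u\rangle\\
&=\|v-z\|^2-\|v-y\|^2-\|u-y\|^2+2\langle v-\lambda Ay-y,u-y\rangle+2\lambda\langle Ay,z-y\rangle .\end{aligned}$$
The projection inequality for $y$ gives
$$2\langle v-\lambda Ay-y,u-y\rangle\le2\lambda\langle Av-Ay,u-y\rangle\le\lambda^2L^2\|v-y\|^2+\|u-y\|^2 .$$
This proves (2.3). Under the last hypothesis,
$$\langle Ay,z-y\rangle\le\langle Az,z-y\rangle\le\|g\|(\|v-z\|+\|v-y\|).$$
Insert this in (2.3) and maximize over the value of $\|v-y\|$. The result is
$$\|u-z\|^2\le\|v-z\|^2+2\lambda\|g\|\|v-z\|+\frac{\lambda^2\|g\|^2}{1-\lambda^2L^2},$$
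which implies (2.4). ∎

For a run, define
$$s_n=\sum_m\|x_n-z_{n,m}\|+\|v_n-y_n\|+\|x_n-T_nu_n\|,\qquad\eta_n=2\alpha_n''.$$

**Lemma 2.4.** *There are constants $c_0,\Gamma\ge1$, depending only on the fixed numbers, such that every run with $p=0$ and $R=1$ has the following properties, where $\rho_n=c_0s_n$.*

(a) *$\|x_n\|\le1$ and $\|S_nx\|\le\|x\|$ for all $x\in H$. Moreover, $\sum\rho_n^2\le\Gamma$ and $\sum\eta_n\le\Gamma$.*

(b) *For all $n,k$ and $x\in H$, we have $\|S_nx-x_k\|\le\|x-x_k\|+\rho_k$. Consequently,*
$$\|x_{n+1}-x_k\|\le\|x_n-x_k\|+\rho_k+\eta_n,\qquad\|x_{n+1}-x_n\|\le\rho_n+\eta_n.\tag{2.5}$$

(c) *If the parameters are constant, there are $\gamma_n\ge0$ with $\sum\gamma_n\le\Gamma$ such that*
$$\|x_{n+1}-x_{k+1}\|^2\le\|x_n-x_k\|^2+\gamma_n+\gamma_k\quad\text{for all }n,k.\tag{2.6}$$

*Proof.* (a) Lemmas 2.1 and 2.2, together with (2.3) for $z=0$, give
$$\|T_nu_n\|^2\le\|u_n\|^2\le\|x_n\|^2-\delta_-\sum_m\|x_n-z_{n,m}\|^2-(1-\lambda_+^2L^2)\|v_n-y_n\|^2 .$$
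We also have
$$\|S_nx_n\|^2=\alpha_n\|x_n\|^2+(1-\alpha_n)\|T_nu_n\|^2-\alpha_n(1-\alpha_n)\|x_n-T_nu_n\|^2 .$$
Hence $\|S_nx_n\|^2\le\|x_n\|^2-s_n^2/c$. The same computation applies to any $x\in H$ in place of $x_n$.

By induction and convexity, $x_n$, $T_nu_n$ and $S_nx_n$ lie in the unit ball. Thus $\|x_{n+1}-S_nx_n\|\le\eta_n$, and
$$s_n^2/c\le\|x_n\|^2-\|x_{n+1}\|^2+2\eta_n .$$
Summation gives $\sum s_n^2\le c(1+4\Lambda)$.

(b) We have $\|x_k-u_k\|\le2s_k$. By (2.1), $\|Q_nx_k-x_k\|\le cs_k$. Furthermore,
$$\|T_nu_k-u_k\|\le\|Tu_k-u_k\|=\frac{\|T_ku_k-u_k\|}{1-\beta_k}\le cs_k .$$
By the projection inequality for $u_k$, the last hypothesis of Lemma 2.3 holds with
$$z=u_k,\qquad g=Au_k-Ay_k+(v_k-u_k)/\lambda_k,$$
and $\|g\|\le cs_k$. Apply in turn the nonexpansiveness of $Q_n$, inequality (2.4) and the nonexpansiveness of $T_n$. It follows that each of $Q_nx$, $E_{\lambda_n}Q_nx$ and $T_nE_{\lambda_n}Q_nx$ lies within $\|x-x_k\|+cs_k$ of $u_k$. This proves (b) for a suitable $c_0$.

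(c) Apply (2.3) to $(v,z)=(v_n,y_k)$ and to $(v_k,y_n)$, and add. Since $A$ is monotone,
$$\|u_n-y_k\|^2+\|u_k-y_n\|^2\le\|v_n-y_k\|^2+\|v_k-y_n\|^2 .$$
The left side equals
$$\|u_n-u_k\|^2+\|y_n-y_k\|^2+2\langle u_n-y_n,u_k-y_k\rangle,$$
and the right side has the same form with $v$ in place of $u$. Therefore
$$\|u_n-u_k\|^2\le\|v_n-v_k\|^2+4s_ns_k\le\|x_n-x_k\|^2+4s_ns_k .$$
By convexity, the last expression also bounds $\|S_nx_n-S_kx_k\|^2$. The errors add at most $4(\eta_n+\eta_k)$. Take $\gamma_n=2s_n^2+4\eta_n$, and then choose $\Gamma$ large enough. ∎

Put $V=12+8\Gamma$. For an integer $t\ge1$, define the seminorm
$$\operatorname{Var}_t(z)=\sum_{n<t}|\langle x_{n+1}-x_n,z\rangle| .$$
We will use the following elementary fact: a sequence in $[0,4]$ whose positive increments sum to at most $P$ has total variation at most $4+2P$.

**Lemma 2.5.** *Consider a run with $p=0$, $R=1$ and a unit vector $w$. Let $t,M\ge1$ be integers and let $\sigma>0$. Put*
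$$t'=2^{M+\lceil2\Gamma t/\sigma\rceil}t,\qquad \mu=\min_{t\le n\le t'}\omega_n(w).$$
*There is a vector $d$ such that*
$$\|d\|\le2,\qquad\langle d,w\rangle\ge\mu-\sigma-\frac1t,\qquad\operatorname{Var}_t(d)\le V,\qquad|\langle d,z\rangle|\le\frac{\operatorname{Var}_{t'}(z)}M\quad(z\in H).$$
*It is either zero or an average of differences $x_a-x_b$ with $\rho_a,\rho_b\le1/t$.*

*Proof.* If $\mu\le\sigma$, take $d=0$. Assume that $\mu>\sigma$, and call an index $k$ *slow* if $\rho_k\le1/t$.

For slow $k$, (2.5) shows that the increments of $n\mapsto\|x_n-x_k\|^2$ are at most $4(1/t+\eta_n)$. So this sequence has total variation at most $V$ on $[1,t]$. The quantities $2\langle x_n,x_b-x_a\rangle$ and $\|x_n-x_a\|^2-\|x_n-x_b\|^2$ differ by a number independent of $n$. Hence
$$\operatorname{Var}_t(x_b-x_a)\le V\quad\text{whenever $a$ and $b$ are slow}.\tag{2.7}$$

Give the index $n$ the mass $\eta_n$ if it is slow, and the mass $\eta_n+\rho_n$ otherwise. The total mass is at most $\Gamma+t\sum\rho_n^2\le2\Gamma t$. Therefore at least $M$ of the intervals $[2^jt,2^{j+1}t)\subset[t,t')$ have mass less than $\sigma$. Select $M$ of them.

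In the closure of each selected interval, choose $a<b$ with $|\langle x_b-x_a,w\rangle|\ge\mu$. By (2.5) and $\mu>\sigma$, the interval $[a,b)$ contains a slow index. Let $a'$ and $b'$ be its first and last slow indices. Again by (2.5),
$$\|x_{a'}-x_a\|+\|x_b-x_{b'}\|\le\sigma+1/t .$$
So one of the vectors $\pm(x_{b'}-x_{a'})$ has inner product at least $\mu-\sigma-1/t$ with $w$. Let $d$ be the average of these $M$ vectors.

The first two assertions are now clear, and the third follows from (2.7). The fourth holds because the $M$ intervals $[a',b')$ are disjoint subsets of $[1,t')$. ∎

We next prepare the lower bounds. Let $f_0,f_1,\dots$ be the standard basis of $\ell^2$, and let $\Pi_j=\operatorname{span}\{f_j,f_{j+1}\}$. Define $Z_jf_j=f_{j+1}$, $Z_jf_{j+1}=-f_j$, and $Z_j=0$ on $\Pi_j^\perp$. Put
$$X_0=\sum_{j\text{ even}}2^{-j}Z_j,\qquad X_1=\sum_{j\text{ odd}}2^{-j}Z_j,\qquad Df_j=2^{-j}f_j .$$
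The operators $X_0,X_1$ are skew-adjoint and have norm at most $1$. A computation in coordinates gives, for $i=0,1$,
$$\|X_ix\|\le2\|Dx\|,\qquad\|DX_ix\|\le4\|D^2x\|,\qquad\|Dx\|^2\le\|X_0x\|^2+\|X_1x\|^2.\tag{2.8}$$

Let $r$ and $\lambda$ be the midpoints of $[r_-,r_+]$ and $[\lambda_-,\lambda_+]$. Consider the linear runs in $\ell^2$ with $\alpha_n=\alpha:=\alpha_-$, $\beta_n=\beta:=\beta_+$, $\delta_{n,m}=1/N$, $r_{n,m}=r_n$ and
$$B_m=X_0,\qquad A=LX_1,\qquad T=\Big(I-\frac{rX_0+\lambda LX_1}{1-\beta}\Big)^{-1}.\tag{2.9}$$
The mapping $T$ is the resolvent of a skew-adjoint operator, so it is nonexpansive. We call
$$\theta_{n,0}=(1-\alpha)(r-r_n),\qquad\theta_{n,1}=(1-\alpha)L(\lambda-\lambda_n)$$
the *controls*. Fix $h_0\in(0,1]$ so small that all controls in $[-h_0,h_0]$ satisfy restriction 4.

**Lemma 2.6.** *For these runs with $\|x_1\|=1$, the operators $S_n$ are linear and nonexpansive, and*
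$$\|(S_n-I-\theta_{n,0}X_0-\theta_{n,1}X_1)x\|\le c\|D^2x\|\qquad(x\in\ell^2),\tag{2.10}$$
$$|\langle x_{n+1}-x_n,f_j\rangle|\le c2^{-j},\qquad\sum_n\|Dx_n\|^2\le c.\tag{2.11}$$

*Proof.* Below, $X$ and $Y$ denote linear combinations of $X_0,X_1$ with coefficients bounded by a constant $c$. Write $P\approx I+X$ if $P$ is linear and nonexpansive and $\|(P-I-X)x\|\le c\|D^2x\|$ for all $x$. By (2.8), this implies $\|(P-I)x\|\le c\|Dx\|$.

If $P\approx I+X$ and $P'\approx I+Y$, then $PP'\approx I+X+Y$. This follows from (2.8) and the identity
$$PP'-I-X-Y=P(P'-I-Y)+(P-I-X)+(P-I)Y .$$
We have $(I+X)^{-1}=I-X+(I+X)^{-1}X^2$ and $E_{\lambda_n}=I-\lambda_nA+\lambda_n^2A^2$. The latter operator is nonexpansive by (2.3). Hence
$$Q_n\approx I-r_nX_0,\qquad E_{\lambda_n}\approx I-\lambda_nLX_1,\qquad T_n\approx I+rX_0+\lambda LX_1 .$$
Multiplying these relations proves (2.10).

The adjoints of the three factors are obtained by changing the signs of $X_0$ and $X_1$. So they are nonexpansive, and each moves $f_j$ by at most $c2^{-j}$. Thus $\|(S_n^*-I)f_j\|\le c2^{-j}$, which gives the first part of (2.11).

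Finally, $x_n-v_n=r_nX_0v_n$ and $v_n-y_n=\lambda_nLX_1v_n$. By (2.8),
$$\|Dx_n\|\le\|Dv_n\|+\|x_n-v_n\|\le cs_n .$$
Lemma 2.4(a) completes the proof. ∎

The two halves of $[2^l,2^{l+1}]$ will be called the *half-blocks of level $l$*. If $2^l\le n<2^{l+1}$, then $[n,2n]$ contains a half-block of level $l$ or $l+1$.

**Lemma 2.7.** *Let $l_1\ge1$ be an integer. For $l\ge l_1$, let $h_l\in(0,h_0]$ and integers $i_l,q_l$ satisfy*
$$0\le i_l<q_{l-1}\le q_l,\qquad 2^{q_l+5}\le h_l2^l,$$
*where $q_{l_1-1}:=q_{l_1}$. Put*
$$\Delta=\sum_{l\ge l_1}\big(2^{-i_l}/h_l+2^l4^{-q_l}\big).$$
*There is a run (2.9) with $\|x_1\|=1$ and the following properties. Its controls vanish for $n<2^{l_1}$ and have modulus at most $h_l$ for $2^l\le n<2^{l+1}$, $l\ge l_1$. Every half-block of level $l\ge l_1$ contains indices $a<b$ such that, with $i=i_l$,*
$$\|x_a-x_b-2f_i\|\le c\Delta,\tag{2.12}$$
$$|\langle x_a-x_b,f_j\rangle|\le c\min\{2^{j-i/2},\,2^{i-j}/h_l\}\qquad(j\ge0).\tag{2.13}$$

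*Proof.* We construct a reference path of unit vectors $\hat x_n$, and we take $x_1=\hat x_1$. At step $n$, choose a plane $\Pi_{j(n)}$ containing $\hat x_n$ and a number $\theta\in[-h_0,h_0]$. Put
$$\hat x_{n+1}=\exp(\theta2^{-j(n)}Z_{j(n)})\hat x_n .$$
Set the control whose index has the parity of $j(n)$ equal to $\theta$, and set the other control equal to zero. By (2.10), $\|S_n\hat x_n-\hat x_{n+1}\|\le c4^{-j(n)}$. Since $S_n$ is nonexpansive,
$$\sup_n\|x_n-\hat x_n\|\le c\sum_n4^{-j(n)}.\tag{2.14}$$

A quarter turn in $\Pi_j$, in either direction and with $|\theta|\le h\le h_0$, can be made in $\lceil\pi2^j/(2h)\rceil\le3\cdot2^j/h$ steps. To *rest* at $\pm f_j$ means to take $j(n)=j$ and $\theta=0$.

Let the path rest at $f_{q_{l_1}}$ until time $2^{l_1}$. Consider a half-block of level $l$, and write $i,q,h$ for $i_l,q_l,h_l$. The path enters this half-block at $f_{q_{l-1}}$ or $f_q$ and proceeds as follows.

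- It passes through the successive basis vectors down to $f_i$, and rests there for $2^i$ steps.
- It makes two quarter turns in $\Pi_i$ to reach $-f_i$, and rests there for $2^i$ steps.
- It passes through $f_{i+1},\dots,f_q$, and rests at $f_q$ until the half-block ends.

All turns occur in the planes $\Pi_j$ with $i\le j<q$, and each plane is used for at most four quarter turns. The time before the final rest is at most
$$12\cdot2^q/h+2^{i+1}\le13\cdot2^q/h\le2^{l-1},$$
so the itinerary fits into the half-block. Its contribution to the sum in (2.14) is at most $26\cdot2^{-i}/h+2^{l-1}4^{-q}$. The initial rest contributes at most $2^{l_1}4^{-q_{l_1}}$. Hence $\|x_n-\hat x_n\|\le c\Delta$ for all $n$.

By (2.11), we can choose $a$ during the rest at $f_i$ and $b$ during the rest at $-f_i$ so that $\|Dx_a\|,\|Dx_b\|\le c2^{-i/2}$. This gives (2.12) and the first bound in (2.13). The second bound follows from (2.11) and $b-a\le8\cdot2^i/h$. ∎

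Let $\exp_k$ be the $k$-fold iterate of $t\mapsto2^t$. Put
$$\tau_0=1,\qquad\tau_k=\exp_k(1),\qquad\log^*n=\min\{k:\tau_k\ge n\}.$$

**Lemma 2.8.** *Let $0<\nu<1$. There are a run (2.9) with $\|x_1\|=1$ and controls of size $O(1/\log n)$, orthonormal vectors $g_1,g_2,\dots$, and integers $n_1<n_2<\cdots$ with $n_k\ge\tau_k$, for which the following holds. If $n_k\le n<n_{k+1}$, there are $k'\in\{k,k+1\}$ and $n\le a<b\le2n$ such that*
$$\langle x_a-x_b,g_{k'}\rangle\ge2-\nu,\qquad\sum_{i\ne k'}|\langle x_a-x_b,g_i\rangle|\le\nu4^{-k'}.\tag{2.15}$$

*Proof.* Take a large integer $l_1\ge\max\{64,1/h_0\}$, and put
$$l_{k+1}=\lceil2^{l_k/8}\rceil,\qquad j_k=\lfloor l_k/2\rfloor,\qquad n_k=2^{l_k},\qquad g_k=f_{j_k}.$$
Induction gives $l_{k+1}\ge2l_k$ and $l_k\ge16\tau_{k+1}$. In particular, $l_k\ge kl_1$ and $n_k\ge\tau_k$.

Apply Lemma 2.7 with $h_l=1/l$, $q_l=\lfloor3l/4\rfloor$, and $i_l=j_k$ for $l_k\le l<l_{k+1}$. Then
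$$\Delta\le\sum_kl_{k+1}^22^{-j_k}+4\sum_{l\ge l_1}2^{-l/2}\le c2^{-l_1/4}.$$
Let $a,b$ be the indices supplied for a half-block of level $l\in[l_k,l_{k+1})$. Since $2^{j_i}\le l_{i+1}^4$ for every $i$, (2.13) gives
$$\sum_{i\ne k}|\langle x_a-x_b,g_i\rangle|\le c\,l_k^42^{-l_k/4}+c\,l_{k+1}^52^{-l_{k+1}/2}\le c2^{-kl_1/5}.$$
For large $l_1$, this bound and (2.12) imply (2.15) with $k'=k$. Finally, if $n_k\le n<n_{k+1}$, then $[n,2n]$ contains a half-block whose level lies in $[l_k,l_{k+1}]$. ∎

## 3. Main Results

For $R>0$, define the worst-case best-window oscillation and the worst-case waiting time by
$$\Omega(n)=\sup\ \min_{1\le j\le n}\omega_j(w),\qquad W(n,\varepsilon)=\sup\ \min\{j\ge n:\omega_j(w)\le\varepsilon\}.$$
Both suprema are over all runs of radius $R$ and all unit vectors $w$.

**Theorem 3.1.** *For algorithm (2.2) under restrictions 1–4,*
$$\lim_{n\to\infty}\Omega(n)\sqrt{\log^*n}=2R .$$
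*The limit is unchanged if the supremum is restricted to linear runs whose parameters converge.*

*Proof.* We first prove the upper bound. Fix a run and a unit vector $w$. Starting from an integer $t_1$, apply Lemma 2.5 repeatedly with $t=M=t_k$ and $\sigma=1/t_k$, and put $t_{k+1}=t'$. Let
$$\mu_k=\min_{t_k\le j\le t_{k+1}}\omega_j(w).$$
The resulting vectors $d_k$ satisfy $\|d_k\|\le2$ and
$$\langle d_k,w\rangle\ge\mu_k-\frac2{t_k},\qquad|\langle d_i,d_k\rangle|\le\frac{\operatorname{Var}_{t_{i+1}}(d_k)}{t_i}\le\frac V{t_1}\quad(i<k).\tag{3.1}$$
If $t_1\ge4$ is large enough in terms of $\Gamma$, then $2^{t_k}\le t_{k+1}\le2^{t_k^3}$. Hence $t_{k+1}^4\le2^{t_k^4}$, and
$$t_{k+1}\le\tau_{k+k_0},\qquad\text{where }k_0=\log^*(t_1^4).\tag{3.2}$$

Take $t_1=K^2$ for a large integer $K$. The absolute row sums of the Gram matrix of $d_1,\dots,d_K$ are at most $4+V/K$. This also bounds its operator norm, so $\sum_{k\le K}\langle d_k,w\rangle^2\le4+V/K$. By (3.1),
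$$\Big(\sum_{k=1}^K\mu_k^2\Big)^{1/2}\le\sqrt{4+V/K}+2K^{-3/2}.\tag{3.3}$$
Given a large $n$, put $\ell=\log^*n$ and $K=\ell-1-\log^*(\ell^8)$. Then $K/\ell\to1$, and (3.2) gives $t_{K+1}\le\tau_{\ell-1}<n$. Each $\mu_k$ in (3.3) is therefore at least $\min_{j\le n}\omega_j(w)$. All estimates are uniform in the run and in $w$. Hence $\limsup\Omega(n)\sqrt{\log^*n}\le2$.

We now prove the lower bound. Fix $\nu\in(0,1)$ and take the run of Lemma 2.8. To handle the first few windows, add one coordinate on which $B_m=I$, $A=0$ and $T=I$. Started at $1$, this coordinate follows a strictly decreasing positive sequence $\xi_n$. Thus
$$\tilde x_n=(\sqrt{1-\nu^2}\,x_n,\ \nu\xi_n)$$
is a linear run of radius $1$ with convergent parameters. For the horizon $n$, put $K=\log^*n+1$ and use the unit vector
$$\tilde w=(\sqrt{1-\nu^2}\,w_K,\ \nu),\qquad w_K=K^{-1/2}\sum_{k=1}^Kg_k .$$

Let $n_1\le j\le n$. Lemma 2.8 supplies $a<b$ in $[j,2j]$ and an index $k'$, and $k'\le K$ because $n_k\ge\tau_k$. Since $\xi_a>\xi_b$, (2.15) gives
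$$\langle\tilde x_a-\tilde x_b,\tilde w\rangle\ge\frac{(1-\nu^2)(2-2\nu)}{\sqrt K}.$$
For each of the finitely many $j<n_1$, we have
$$\langle\tilde x_j-\tilde x_{j+1},\tilde w\rangle\to\nu^2(\xi_j-\xi_{j+1})>0\qquad(K\to\infty),$$
because $w_K\rightharpoonup0$. Consequently $\liminf\Omega(n)\sqrt{\log^*n}\ge(1-\nu^2)(2-2\nu)$. Letting $\nu\downarrow0$ finishes the proof. ∎

At a fixed accuracy, the number of exponentials can be determined exactly.

**Theorem 3.2.** *Assume restrictions 1–4. Let $K\ge1$ be an integer and let*
$$\frac{2R}{\sqrt{K+1}}<\varepsilon<\frac{2R}{\sqrt K}.$$
*There are $c_1,c_2>0$, depending only on $\varepsilon/R$ and the fixed numbers, such that for all large $n$,*
$$\exp_K(c_1n)\le W(n,\varepsilon)\le\exp_K(c_2n).$$
*The lower bound holds already for linear runs.*

*Proof.* Choose $0<\sigma<\varepsilon/2$ and an integer $M\ge1$ such that
$$(K+1)(\varepsilon-2\sigma)^2>4+KV/M.\tag{3.4}$$
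Let $n\ge1/\sigma$. Put $t_1=2^Mn$ and $t_{k+1}=2^{M+\lceil2\Gamma t_k/\sigma\rceil}t_k$. Suppose that $\omega_j(w)>\varepsilon$ for all $j\in[n,t_{K+1}]$.

From each window $[2^in,2^{i+1}n]$ with $0\le i<M$, take a difference of two iterates whose inner product with $w$ exceeds $\varepsilon$. The average $d_0$ of these differences satisfies
$$\|d_0\|\le2,\qquad\langle d_0,w\rangle>\varepsilon,\qquad|\langle d_0,z\rangle|\le\operatorname{Var}_{t_1}(z)/M .$$
For $1\le k\le K$, let $d_k$ be given by Lemma 2.5 with $t=t_k$. Then $\langle d_k,w\rangle\ge\varepsilon-2\sigma$, and $|\langle d_i,d_k\rangle|\le V/M$ for $0\le i<k\le K$. Hence
$$(K+1)^2(\varepsilon-2\sigma)^2\le\Big\|\sum_{k=0}^Kd_k\Big\|^2\le(K+1)(4+KV/M).$$
This contradicts (3.4). Therefore $W(n,\varepsilon)\le t_{K+1}$.

There is $b\ge2$, independent of $n$, with $t_{k+1}\le2^{bt_k}$. Then $2bt_{k+1}\le2^{2bt_k}$, and so $t_{K+1}\le\exp_K(2^{M+1}bn)$. This proves the upper bound.

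For the lower bound, fix an integer $l_0$ with $2^{5-l_0}\le h_0$, and let $0<\gamma<1$. Put $l_1=\lfloor\log_2n\rfloor$ and $l_{k+1}=\lfloor\gamma2^{l_k}\rfloor$. For large $n$, these numbers increase strictly and $l_1\ge l_0+2$. Apply Lemma 2.7 with $h_l=h_0$, $q_l=l-l_0$ and
$$i_l=\begin{cases}l_k-l_0-2,&l_k\le l<l_{k+1},\ 1\le k\le K,\\ l-l_0-2,&l\ge l_{K+1}.\end{cases}$$
Then $\Delta\le c(K\gamma+2^{-l_1})$. Choose $\gamma$ small, and then $n$ large, so that the right side of (2.12) is less than $2/\sqrt K-\varepsilon$. Put
$$w=K^{-1/2}\sum_{k=1}^Kf_{l_k-l_0-2}.$$
For $n\le j<2^{l_{K+1}-1}$, the window $[j,2j]$ contains a half-block with level in $[l_1,l_{K+1})$. So $\omega_j(w)>\varepsilon$ by (2.12).

The numbers $a_k=\gamma2^{l_k-1}$ satisfy $a_1\ge\gamma n/4$ and, for large $n$,
$$a_{k+1}\ge(\gamma/4)2^{2a_k}\ge2^{a_k}.$$
Thus $W(n,\varepsilon)\ge2^{l_{K+1}-1}\ge a_{K+1}\ge\exp_K(\gamma n/4)$. ∎

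So far the worst case could depend on the horizon. We now fix both the run and the coordinate.

**Theorem 3.3.** *Assume restrictions 1–4.*

(a) *Every run and every unit vector $w$ satisfy $\liminf_{n\to\infty}\omega_n(w)\sqrt{\log^*n}=0$.*

(b) *Let $\{\varepsilon_n\}$ be positive and nonincreasing. There are a linear run and a unit vector $w$ with $\omega_n(w)\ge\varepsilon_n$ for all large $n$ if and only if*
$$\sum_{k}\varepsilon_{\tau_k}^2<\infty.\tag{3.5}$$
*A single linear run with convergent parameters serves for all sequences satisfying (3.5), with $w$ depending on the sequence.*

*In particular, some run and some unit vector satisfy $\omega_n(w)\ge(\log^*n)^{-s}$ for all large $n$ if and only if $s>1/2$.*

*Proof.* (a) Suppose that $\omega_n(w)\ge b/\sqrt{\log^*n}$ for some $b>0$ and all large $n$. Take $t_1=K^2$ with $K$ large. By (3.2), $\mu_k^2\ge b^2/(k+k_0)$, where $k_0=\log^*(K^8)$. The sum of these lower bounds over $k\le K$ tends to infinity with $K$. This contradicts (3.3).

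(b) Suppose that a linear run and $w$ have the stated property. Construct $t_k,d_k,\mu_k$ as in the proof of Theorem 3.1, with $t_1$ large and fixed. Lemma 2.4(b) gives $\|S_nx_a-x_a\|\le\rho_a$ for all $n$ and $a$. By linearity and the last sentence of Lemma 2.5, $\|S_nd_k-d_k\|\le2/t_k$. Since $\|S_n^*\|\le1$,
$$\|d_k-S_n^*d_k\|^2\le2\langle d_k,d_k-S_nd_k\rangle\le8/t_k .$$
Thus $|\langle x_{n+1}-x_n,d_k\rangle|\le\sqrt{8/t_k}$ for every $n$. For $i\le k-2$, it follows that
$$|\langle d_i,d_k\rangle|\le\operatorname{Var}_{t_{i+1}}(d_k)\le t_{k-1}\sqrt{8/t_k}.$$
Because $t_k\ge2^{t_{k-1}}$, these bounds are summable over all such pairs $(i,k)$. The entries with $|i-k|\le1$ have modulus at most $4$. So the infinite Gram matrix has bounded absolute row sums, and $\sum_k\langle d_k,w\rangle^2<\infty$.

By (3.1), $\sum\mu_k^2<\infty$. By (3.2), $\mu_k\ge\varepsilon_{\tau_{k+k_0}}$. This proves (3.5).

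Conversely, assume (3.5), and take the run of Lemma 2.8 with $\nu=1/2$. Put $a_k=\varepsilon_{\tau_{k-1}}+2^{-k}$. Choose $k_1$ so that $w_0=\sum_{k\ge k_1}a_kg_k$ has norm at most $1$. Let $k\ge k_1$ and $n_k\le n<n_{k+1}$. Then (2.15) gives
$$\langle x_a-x_b,w_0\rangle\ge\tfrac32a_{k'}-\tfrac124^{-k'}\ge a_{k'}\ge\varepsilon_{\tau_k}\ge\varepsilon_n .$$
Take $w=w_0/\|w_0\|$. The last assertion follows from (a), (b) and $\log^*\tau_k=k$. ∎

The parameters in Lemma 2.8 differ from constants by $O(1/\log n)$. The next theorem shows that the tower disappears when they are exactly constant. Its proof uses the averaging device of nonlinear ergodic theory [2, 7]. We do not claim that this bound is sharp.

**Theorem 3.4.** *Under restrictions 1–4, every run of radius $R$ with constant parameters and every unit vector $w$ satisfy*
$$\min_{j\le n}\omega_j(w)\le\frac{cR}{\sqrt{\log\log n}}\qquad(n\ge3).$$

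*Proof.* Put $t_k=2^{5^k}$ and $b_k=\sum_{t_k\le n<t_{k+1}}\gamma_n$, with $\gamma_n$ from Lemma 2.4(c). Fix $k\ge1$ and write $t=t_k$. For $a\in[t^4,2t^4]$, put
$$\bar x_a=\frac1t\sum_{i=0}^{t-1}x_{a+i}.$$

Among the intervals $[jt,(j+1)t)$ with $1\le j\le t^2$, there is one, say $[a_0,a_0+t)$, on which $\sum(\rho_n^2+\eta_n)\le2\Gamma/t^2$. By (2.5) and the Cauchy–Schwarz inequality, $\|x_{a_0+i}-x_{a_0}\|^2\le c/t$ for $0\le i<t$. Repeated use of (2.6) gives $\|x_{a+i}-x_a\|^2\le c/t+2b_k$, since all indices involved lie in $[t,t^5)$. Therefore
$$\|\bar x_a-x_a\|\le(c/t_k+2b_k)^{1/2}.\tag{3.6}$$

Let $\psi_a(n)=\frac1t\sum_{i=0}^{t-1}\|x_n-x_{a+i}\|^2$. Shifting the summation index and using (2.6), we get
$$\psi_a(n+1)\le\psi_a(n)+\gamma_n+(\Gamma+4)/t .$$
So $\psi_a$ has total variation at most $V$ on $[1,t]$. Choose $a,b\in[t^4,2t^4]$ with $\langle x_b-x_a,w\rangle=\omega_{t^4}(w)$, and put $d_k=\bar x_b-\bar x_a$. Since $\psi_a(n)-\psi_b(n)-2\langle x_n,d_k\rangle$ does not depend on $n$, we have $\operatorname{Var}_{t_k}(d_k)\le V$.

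Each $d_i$ is an average of differences of iterates with indices in $[t_i,t_{i+1})$. Hence
$$\sum_{i<k}|\langle d_i,d_k\rangle|\le\operatorname{Var}_{t_k}(d_k)\le V,\qquad\Big\|\sum_{k=1}^Kd_k\Big\|^2\le(4+2V)K .$$
Combining this with (3.6) and $\sum b_k\le\Gamma$, we obtain
$$\sum_{k=1}^K\omega_{t_k^4}(w)\le\sqrt{(4+2V)K}+2\sum_{k=1}^K(c/t_k+2b_k)^{1/2}\le c\sqrt K .$$
For $n\ge t_2$, take the largest $K$ with $t_{K+1}\le n$, which is of order $\log\log n$. For smaller $n$, use $\omega_j(w)\le2$. ∎

The slow rate does not depend on the presence of the extragradient step. Varying the weights of three resolvents is enough.

**Corollary 3.5.** *Let $N=3$, $\delta_-<1/3$, $0<\alpha<1$ and $r>0$. Theorems 3.1–3.3 remain true when only the iterations*
$$x_{n+1}=\alpha x_n+(1-\alpha)\sum_{m=1}^3\delta_{n,m}J_r^mx_n$$
*with weights satisfying restriction 3 are admitted.*

*Proof.* These iterations are runs with $A=0$ and $T=I$, for any fixed ranges containing $\alpha$ and $r$. So the upper bounds apply.

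For the lower bounds, replace (2.9) by $B_1=X_0$, $B_2=X_1$ and $B_3=-X_0-X_1$. Use the controls
$$\theta_{n,0}=(1-\alpha)r(\delta_{n,3}-\delta_{n,1}),\qquad\theta_{n,1}=(1-\alpha)r(\delta_{n,3}-\delta_{n,2}).$$
They can take all sufficiently small values, and the weights tend to $1/3$ when the controls tend to zero.

The resolvent expansion in the proof of Lemma 2.6 gives (2.10) and the first part of (2.11). The second part follows from (2.8), Lemma 2.4(a) and the identity $rB_mx_n=(I+rB_m)(x_n-z_{n,m})$. The remaining arguments use (2.9) only through Lemma 2.6. ∎

**Remark 3.6.** The convergence theorem in [10] needs no upper bound on $r_{n,m}$, but a uniform rate does. In $\mathbb C=\mathbb R^2$, define $\zeta_1=1$ and
$$\zeta_{n+1}=\Big(\alpha+\frac{1-\alpha}{1+\mathrm i/n}\Big)\zeta_n .$$
The factor equals $1-\mathrm i(1-\alpha)/n+O(n^{-2})$, so $n^{\mathrm i(1-\alpha)}\zeta_n$ has a nonzero limit. Choose a unit vector $w$ which is orthogonal to none of the differences $\zeta_{n+1}-\zeta_n$. For this sequence, $\inf_n\omega_n(w)>0$.

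Now consider (2.2) without errors, with $C=\mathbb C$, $x_1=1$, $F_m=\varphi_m=0$, $A=0$, $T=I$, $B_mx=\mathrm i\sigma x$ and $r_{n,m}=\max\{r_-,1/(\sigma n)\}$. As $\sigma\downarrow0$, it reproduces arbitrarily long initial segments of $\{\zeta_n\}$. Hence $\Omega(n)$ would not tend to zero if the bound $r_+$ were dropped.
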